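# Sparse Firing Limits the Recurrent Contribution to Orientation Tuning in Random Networks of Spiking Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest mean-field theory of orientation selectivity in random networks neglects the tuning of recurrent input. This assumption of "perfect balance" works in simulations well beyond the coupling at which the weight matrix becomes unstable. Here we prove that sparse firing can justify it even when synapses are strong. We study trial-averaged rates in random networks of fixed in-degree $K$, in the limit of infinite size.

Suppose that a neuron has independent inputs, each active with probability at most $p$ during its integration window, and that no single input can raise its response by more than a constant factor. Then its squared effective weights sum to at most a constant times $p\log(1/P)$, where $P$ is its response probability and $p\le 1/2$. This bound is sharp, and it holds for every neuron model. We extend it, uniformly in time, to recurrent networks of short-memory neurons whose population rate is low compared with the inverse logarithm of the coupling.

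We then treat inhibition-dominated integrate-and-fire networks with white-noise drive, subtractive reset, a fixed delay and a hyperpolarized start. As $K\to\infty$ at fixed contrast, perfect balance becomes exact for excitatory weights $o(1/\log K)$ and inhibitory weights up to $K$. For intermediate weights, including the usual order $K^{-1/2}$, any fixed input bias gives almost all neurons a selectivity index tending to one, at their input preferred orientation.

## 1 Introduction

How much of the tuning of a cortical neuron is inherited from its feedforward input, and how much is generated by the local circuit? For random wiring, Sadeh, Cardanobile and Rotter [1] studied this question in inhibition-dominated networks of leaky integrate-and-fire (LIF) neurons of the type introduced in [2]. They predicted the output tuning by giving each neuron its own tuned drive together with an untuned recurrent input. They called this *perfect balance*, and noted that they had no mathematical justification for it.

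Their simulations also posed a puzzle. The bulk spectral radius of the weight matrix grows in proportion to synaptic strength and soon exceeds one. Yet the scatter of preferred orientations saturated, and the radius weighted by neuronal gain stayed below one at every coupling they tried.

The recurrent component of tuning has been calculated by linearization [3] and by self-consistent Gaussian theories for particular neuron models [4–8]. For binary neurons with low activity $p$, van Vreeswijk and Sompolinsky found a variance of rates of order $p^3\log(1/p)$ [4]. These calculations assume Gaussian input and a stationary asynchronous state. The behavior of spiking networks at strong coupling has been debated [9, 10].

Here we show that the scaling found in [4] is an upper bound for a broad class of networks, at finite in-degree and without stationarity. We first prove an inequality for a single neuron with sparse, independent inputs. We then propagate it through an infinitely large random network, assuming short neuronal memory, bounded excitatory influence and a low population rate. Finally, we apply it to inhibition-dominated LIF networks of large in-degree, for which we derive the low rate from the model itself.

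The single-neuron step adapts the entropy proof [11] of the level-one inequality of Talagrand and Chang [12, 13]. Our condition on single inputs is similar in spirit to the globalness condition of [14].

## 2 Results

### 2.1 Feedforward and recurrent components of tuning

Each neuron $i$ receives spikes from $K$ randomly chosen neurons with a delay $D>0$. It also receives a feedforward drive $s_i$. The drives are independent of each other and of the wiring. For a stimulus of orientation $\theta$, the standard example is

$$s_i(\theta)=s_B\,[1+m\cos 2(\theta-\theta_i^*)],$$

with input preferred orientations $\theta_i^*$ uniform on $[0,\pi)$.

All statements about networks refer to the limit of infinite size at fixed $K$ and fixed stimulus duration $T$ (Sect. 4.1). The bounds do not deteriorate as $T$ grows.

Let $n_i(I)$ be the spike count in an interval $I$, and put

$$r_i=\tfrac1T\,\mathbb E\big[n_i([0,T))\mid\text{all drives}\big],\qquad \bar r_i=\mathbb E[r_i\mid s_i].$$

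As a function of $\theta$, $r_i$ is the trial-averaged tuning curve of the neuron. The curve $\bar r_i$ is the prediction of perfect balance: the neuron keeps its own drive, while its inputs have the statistics of the population. The difference $r_i-\bar r_i$ is the recurrent component of tuning.

### 2.2 Sparse input bounds the effective coupling

For a list $x=(x_1,\dots,x_K)$ of spike trains, let $x^{-j}$ be the list with train $j$ replaced by the empty train.

**Theorem 1.** *Let $X_1,\dots,X_K$ be independent spike trains, and let $\pi_j$ be the probability that $X_j$ is not empty. Let $B\ge1$, and let the response function $F$ satisfy $0\le F\le M$ and $F(x)\le B\,F(x^{-j})$ for all $x$ and $j$. Put $P=\mathbb EF(X)>0$ and $P_j=\mathbb EF(X^{-j})$. Then, for every $p\in(0,1)$,*

$$\sum_{j:\,\pi_j\le p}\Big(\frac{P_j}{P}-1\Big)^2\le\frac{2Bp}{(1-p)^2}\,\log\frac MP, \tag{1}$$

*and $|P_j/P-1|\le Bp/(1-p)$ for each $j$ in the sum.*

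*If the law of $X_j$ depends on a parameter $Z_j$, the $Z_j$ are independent, and all $\pi_j\le p$, then*

$$\operatorname{Var}P\le\frac{2Bp}{(1-p)^2}\,\mathbb E\Big[P^2\log\frac MP\Big]. \tag{2}$$

If $\pi_j$ is varied while the law of a nonempty train is kept fixed, then $1-P_j/P=\partial\log P/\partial\log\pi_j$. In a linear theory with gain $\zeta$, weights $W_{ij}$ and equal rates, this derivative is $\zeta W_{ij}$. The left side of (1) is therefore the nonlinear counterpart of the squared gain-weighted radius of [1].

Synaptic strength enters the bound only through $B$. An input that can only lower the response satisfies the condition with $B=1$, however strong it is.

### 2.3 Perfect balance in sparsely firing networks

Inequality (2) requires every presynaptic neuron to fire sparsely. In a recurrent network, a low population rate might instead hide a few very active neurons. The next theorem shows that such heterogeneity does not build up.

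Neurons may follow arbitrary causal firing rules, with or without private noise. Write $\nu(I\mid s,x)$ for the expected count in $I$, given the drive $s$ and the presynaptic trains $x$. Fix a memory span $\ell$ and a window length $w\ge\ell>0$. Fix also $0<\varepsilon\le p\le 1\le M$, $B\ge1$ and $\beta\in[0,\infty]$.

For each neuron and each interval $I=[a,b)\subset[0,\infty)$ of length at most $w$, put $I^+=[a-\ell,b)$. We make three assumptions.

**(M) Short memory.** There is a function $F_I(s,x)\in[\varepsilon,M]$, depending on $x$ only through the spikes in $[a-\ell,b-D)$, such that

$$\nu(I\mid s,x)\le F_I(s,x)\le\nu(I^+\mid s,x)+2\varepsilon .$$

**(E) Bounded excitatory influence.** For all $s,x,j$,

$$F_I(s,x)\le B\,F_I(s,x^{-j}),\qquad |\log F_I(s,x)-\log F_I(s,x^{-j})|\le\beta .$$

The second inequality is optional, since $\beta=\infty$ is allowed.

**(S) Low population rate.** On every interval of length $2w$, the expected count of neuron $i$ given only $s_i$ is at most $p$.

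Put $\Lambda=1+\log(M/\varepsilon)$ and $R=\sqrt K\min(\beta,1)$.

**Theorem 2.** *Assume (M), (E) and (S). There are $c,C>0$, depending only on $B$, such that if $p\Lambda\log(2+R)\le c$, then for every neuron and every $T>0$,*

$$\mathbb E\big[(r_i-\bar r_i)^2\mid s_i\big]^{1/2}\le C\Big(\sqrt{p\Lambda}+\frac\ell w\Big)\bar r_i+C\varepsilon\Big(\frac1w+\frac1T\Big). \tag{3}$$

*The term $\ell/w$ is absent if (M) holds with $I$ in place of $I^+$.*

The number $R$ plays the role of the bare spectral radius. A weak-coupling argument would need $R$ to be small, whereas Theorem 2 allows it to be exponentially large in $1/(p\Lambda)$. If $\beta=O(K^{-1/2})$, the condition does not involve $K$.

**Proposition (sharpness).** *The constant $2$ in (1) cannot be lowered. For arbitrarily small $p$ there are inhibitory networks satisfying the hypotheses of Theorem 2, with $\Lambda$ of order $\log(1/p)$, in which the recurrent component has relative size of order $\sqrt{p\Lambda}$.*

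### 2.4 Inhibition-dominated networks of integrate-and-fire neurons

We now consider the LIF network defined in Sect. 4.2. It has alpha synapses, a refractory period, a subtractive reset, white-noise external input and the initial voltage $-\log K$. The drive has the cosine tuning above.

A fraction $f$ of the inputs is excitatory, with weight $J_E$. The others are inhibitory, with weight $-J_I$. Fix $g_0>f/(1-f)$, so that $J_I\ge g_0J_E$ expresses dominance of inhibition. All parameters other than $K$, $J_E$, $J_I$ and $T$ are fixed, including the contrast $s_B$ and the delay. Constants may depend on them.

**Theorem 3.** *There are $c,C,K_0>0$ with the following property. Let $K\ge K_0$, $T\ge1$ and*

$$0\le J_E\le\frac1{3\log K},\qquad g_0J_E\le J_I\le K. \tag{4}$$

*Then there is a nondecreasing function $\bar r$, common to all neurons, such that for every $\theta$,*

$$\mathbb E\Big[\big(r_i(\theta)-\bar r(s_i(\theta))\big)^2\Bigm|\theta_i^*\Big]^{1/2}\le C\big(K^{-c}+(J_E\log K)^2\big)\,\bar r(s_i(\theta))+K^{-2}. \tag{5}$$

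*If $T\ge9\log K$, the population rate $r_B=\mathbb E\,r_i(\theta)$ is at least $c/(K\log K)$.*

The last statement shows that the term $K^{-2}$ is negligible compared with the population rate. Perfect balance thus becomes exact throughout (4) whenever $J_E\log K\to0$. At a fixed ratio $J_I/J_E$, this covers every bare spectral radius that is $o(\sqrt K/\log K)$. No asynchronous state is assumed, and the population rate may oscillate.

### 2.5 Emergence of orientation selectivity

The orientation selectivity vector of neuron $i$ is

$$\mathrm{OSV}_i=\frac{\int_0^\pi r_i(\theta)\,e^{2\mathrm i\theta}\,d\theta}{\int_0^\pi r_i(\theta)\,d\theta}.$$

Its length is the selectivity index, and half its angle is the output preferred orientation. The index of the input is $m/2$.

**Theorem 4.** *In the same LIF network, fix any $m\in(0,1)$ and $s_B>0$. Let $K^{-3/4}\le J_I\le(\log K)^{-2}$, $0\le J_E\le J_I/g_0$ and $T\ge9\log K$. Then, for all sufficiently large $K$,*

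$$\mathbb E\,\big|\mathrm{OSV}_i-e^{2\mathrm i\theta_i^*}\big|\le C(\log K)^{-1/8}.$$

Almost all neurons, excitatory and inhibitory alike, therefore become perfectly selective for the orientation favored by their input. The same weights achieve this at every fixed contrast.

## 3 Discussion

### 3.1 Why strong coupling does not scramble tuning

The tuning of a sparse input changes its probability of firing by an amount of order $p$. Its activity fluctuates between trials by an amount of order $\sqrt p$. Stronger synapses magnify both by the same factor. Theorem 1 shows that a postsynaptic nonlinearity can improve the squared ratio by at most a logarithmic factor, unless single inputs have a large excitatory influence.

Inequality (2) also limits selectivity obtained by randomly sampling a tuned population, the mechanism of [7]. A neuron without tuned drive of its own has a flat mean tuning curve. Under the hypotheses of Theorem 1, all of its tuning is then bounded by (2).

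### 3.2 Comparison with other models

In [1], the saturation of the effective radius is attributed to hyperpolarization, which lowers the gain. The authors ask whether the effect would survive in neurons whose voltage is bounded below. Inequality (1) does not refer to a voltage, so it applies to any such neuron that meets its hypotheses.

By the Cauchy–Schwarz inequality, (1) also bounds the total feedback gain $|\sum_j(1-P_j/P)|$ by $\sqrt{2BKp\log(M/P)}/(1-p)$ when all $\pi_j\le p$. This ceiling falls as activity becomes sparser. That is consistent with the optimal intermediate coupling reported in [1], although we do not prove that an optimum exists.

### 3.3 Future studies

Our constants are not optimized, and we make no numerical claim for the parameters simulated in [1]. Networks with a fixed connection probability have shared inputs and are not covered. Since we study trial-averaged rates, the theorems do not exclude chaotic spike times, or slow fluctuations within a trial [9].

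Theorem 4 gives contrast invariance of the limiting index and preferred orientation. It does not give invariance of the shape of the tuning curve. It also keeps the drive fixed, so that rates tend to zero as $K$ grows. For drives growing with $K$, condition (S) would have to be established separately.

## 4 Methods

### 4.1 Network connectivity and the limit of large size

In a network of $N$ neurons, each neuron chooses a prescribed number of distinct presynaptic partners from each population, $K$ in total. The choices are uniform and independent between neurons. Each population contains a fixed fraction of the network. Private noise is independent between neurons, and there are no spikes before time $0$.

Because of the delay, the spikes of a neuron before time $T$ depend only on its upstream circuit of depth $\lceil T/D\rceil$. At fixed $K$ and $T$, this circuit is a tree with probability $1-O(1/N)$, as in [15]. The joint law of the neuron's drive and tuning curve therefore converges in total variation to that of the root of an infinite $K$-ary tree. We work on this tree.

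Let $Z_j$ be the collection of drives of neuron $j$ and of all neurons upstream of it. For the inputs $j=1,\dots,K$ of neuron $i$, the $Z_j$ are independent of each other and of $s_i$. Given all drives, the trains $X_j$ are independent, and the law of $X_j$ depends only on $Z_j$.

### 4.2 Neuron model

Time is measured in units of the membrane time constant, and voltage in units of the noise amplitude. The LIF neuron obeys

$$dV_i=(-V_i+s_i+\mathcal I_i)\,dt+d\xi_i-V_{\rm th}\,dn_i,\qquad V_i(0)=-\log K,$$

$$\mathcal I_i(t)=\sum_jW_{ij}\int\alpha(t-u-D)\,dn_j(u),\qquad \alpha(t)=\frac{t_+}{\tau_s^2}\,e^{-t/\tau_s}.$$

Here $\xi_i$ is a standard Brownian motion, $V_{\rm th}>0$, and $0<\tau_s,t_{\rm ref}<1$. A spike occurs as soon as $V_i\ge V_{\rm th}$ and at least $t_{\rm ref}$ has elapsed since the previous spike. Of the $K$ weights, $\lfloor fK\rfloor$ equal $J_E$ and the rest equal $-J_I$.

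Compared with the simulations in [1], external Poisson input is replaced by white noise of fixed intensity. The reset is subtractive, and input is integrated during the refractory period. The hyperpolarized start prevents an onset volley before any inhibition can arrive.

The free potential, obtained by omitting the resets, is

$$U(t)=s(1-e^{-t})+G(t)+H(t),\qquad H(t)=-e^{-t}\log K+\sum_jW_{ij}\int\kappa(t-u)\,dn_j(u).$$

Here $G$ is an Ornstein–Uhlenbeck process started at $0$, and $s$, $G$, $H$ are independent. The postsynaptic potential $\kappa$ is continuous, vanishes for $t\le D$, and satisfies $0<\kappa(t)\le Ce^{-t}$ for $t>D$.

By refractoriness, the filtered trains appearing in $\mathcal I$ and $H$ are bounded by a constant. Also, $0\le U-V\le C_0:=V_{\rm th}/(1-e^{-t_{\rm ref}})$. A spike requires $U\ge V_{\rm th}$. Conversely, for $L\ge1$,

$$U(u)\ge V_{\rm th}+C_0e^{-L}\quad\Longrightarrow\quad\text{there is a spike in }[u-L,u]. \tag{6}$$

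Otherwise the neuron would be at or above threshold at time $u$ without being refractory.

### 4.3 Standard inequalities

Let $L$ be a bounded function of independent variables $Z_1,\dots,Z_K$, and let $L_j$ be any function not depending on $Z_j$. For $Q\ge0$, write $\operatorname{Ent}Q=\mathbb E[Q\log Q]-\mathbb EQ\log\mathbb EQ$. We use the Efron–Stein inequality, the modified logarithmic Sobolev inequality and entropy duality [16, Theorems 3.1, 6.6, 4.13]:

$$\operatorname{Var}L\le\sum_j\mathbb E(L-L_j)^2, \tag{7}$$

$$\operatorname{Ent}e^{\lambda L}\le\sum_j\mathbb E\big[e^{\lambda L}\phi(-\lambda(L-L_j))\big],\qquad\phi(u)=e^u-u-1, \tag{8}$$

$$\mathbb E[YQ]\le\operatorname{Ent}Q+\mathbb EQ\,\log\mathbb Ee^Y. \tag{9}$$

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals.

We also use Borell's inequality [17]. Let $\Phi$ be the standard normal distribution function, and suppose a set of Brownian paths has probability $\Phi(z)$. Its enlargement by all drifts of $L^2$ norm at most $d$ then has probability at least $\Phi(z+d)$. In particular, $\mathbb P(\sup_{[t,t+1]}G>u)\le Ce^{-cu^2}$ for $u\ge0$, uniformly in $t$.

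## 5 Theoretical analysis

### 5.1 The single-neuron inequality

*Proof of Theorem 1.* Let $\mu$ be the law of $X$, and let $\mu'=(F/P)\mu$ be this law weighted by the response. The relative entropy of $\mu'$ with respect to $\mu$ is at most $\log(M/P)$.

Put $q_j=\mu'(X_j\ne\emptyset)$. Since $\mu$ is a product measure, and passing to indicators cannot increase relative entropy,

$$\sum_j\mathrm{kl}(q_j\,\|\,\pi_j)\le\log(M/P),$$

where $\mathrm{kl}$ is the relative entropy of Bernoulli laws.

Independence gives

$$1-q_j=(1-\pi_j)\,P_j/P,\qquad q_j\le B\pi_j\,P_j/P .$$

Let $\pi_j\le p$. The first relation says that $P_j/P-1=(\pi_j-q_j)/(1-\pi_j)$. Together, the two relations give $q_j(1-\pi_j)\le B\pi_j(1-q_j)$, and hence $q_j\le B\pi_j$. So $\pi_j$ and $q_j$ both lie in $[0,Bp]$, which proves the bound on single terms.

The second derivative of $q\mapsto\mathrm{kl}(q\,\|\,\pi)$ is at least $1/q$. Therefore $\mathrm{kl}(q_j\,\|\,\pi_j)\ge(q_j-\pi_j)^2/(2Bp)$, and summing gives (1). Since $P_j$ does not depend on $Z_j$, (2) follows from (7). ∎

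### 5.2 Concentration of the response

**Lemma 1.** *In the setting of Sect. 4.3, let $0\le\beta\le v\le1/16$ with $v>0$, and let $Y\ge0$. Suppose that*

$$|L-L_j|\le v,\qquad\sum_j(L-L_j)^2\le v+\beta^2Y,\qquad\beta^2\log\mathbb Ee^Y\le v .$$

*Then $\mathbb P(|L-\mathbb EL|>1)\le2e^{-1/(16v)}$ and $\|e^{L-\mathbb EL}-1\|_4\le C\sqrt v$.*

*Proof.* Let $|\lambda|\le1/(2v)$. Since $\phi(u)\le u^2$ for $|u|\le1$, (8) and (9) give

$$\operatorname{Ent}e^{\lambda L}\le2v\lambda^2\,\mathbb Ee^{\lambda L}+\lambda^2\beta^2\operatorname{Ent}e^{\lambda L}.$$

As $\lambda^2\beta^2\le1/4$, it follows that $\operatorname{Ent}e^{\lambda L}\le4v\lambda^2\,\mathbb Ee^{\lambda L}$. Equivalently, the derivative of $\lambda^{-1}\log\mathbb Ee^{\lambda L}$ is at most $4v$. Integrating from $0$ in either direction yields

$$\mathbb Ee^{\lambda(L-\mathbb EL)}\le e^{4v\lambda^2}.$$

The choice $\lambda=\pm1/(8v)$ gives the tail bound. The choices $\lambda=\pm v^{-1/2}$ and $\lambda=\pm8$ give $\|L-\mathbb EL\|_8\le C\sqrt v$ and $\|e^{|L-\mathbb EL|}\|_8\le C$. Now use $|e^u-1|\le|u|e^{|u|}$ and Hölder's inequality. ∎

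### 5.3 Propagation through the network

*Proof of Theorem 2.* Put

$$p_*=200Bp,\qquad v=32Bp_*\Lambda,\qquad\omega=8e^{-1/(16v)}.$$

By choosing $c$ small, we make $v\log(2+R)$ as small as we wish. In particular, we may assume that $v$ is small and that

$$2R^2\omega\le v,\qquad R^4\omega\le v^6. \tag{10}$$

For a neuron $i$, write $P_I=\mathbb E[F_I(s_i,X)\mid\text{all drives}]$. All probabilities and moments below are conditional on $s_i$. We prove by induction on $\lceil b/D\rceil$ that, for every neuron and every $I=[a,b)$ of length at most $w$,

$$\mathbb P(P_I>p_*/2)\le\omega/2,\qquad(\operatorname{Var}P_I)^{1/2}\le C\sqrt v\;\mathbb EP_I. \tag{11}$$

**Step 1: very active inputs are rare.** Let $\pi_j$ be the probability, given $Z_j$, that input $j$ fires in $[a-\ell,b-D)$. Call the input *loud* if $\pi_j>p_*$, and let $Y$ be the number of loud inputs.

If $b\le D$, no input is loud. Otherwise, the nonnegative part of this interval is a union of at most two intervals covered by the induction hypothesis. By (M), $\pi_j$ is at most the sum of the corresponding two values of $P$ for neuron $j$. Hence the inputs are loud independently, each with probability at most $\omega$.

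Whatever the laws of the inputs, Theorem 1 applies to $F_I(s_i,\cdot)$. Using $|\log(1+u)|\le2|u|$ for $|u|\le1/2$, it gives

$$|\log P-\log P_j|\le v\ \text{ if }\pi_j\le p_*,\qquad\sum_{j:\,\pi_j\le p_*}(\log P-\log P_j)^2\le v. \tag{12}$$

**Step 2: concentration.** We define a variable $\hat P$ whose logarithm $L$ satisfies Lemma 1. In both cases below, $L_j$ is obtained by silencing input $j$.

If $\beta\le v$, take $\hat P=P_I$. Each loud input has $|L-L_j|\le\beta$ by (E). Moreover, $\beta^2\log\mathbb Ee^Y\le2\beta^2K\omega=2R^2\omega\le v$. Together with (12), these are the hypotheses of the lemma.

If $\beta>v$, let $\hat P$ be the value of $P_I$ after all loud inputs have been silenced. The modified law of input $j$ still depends only on $Z_j$. By (12), the lemma applies with $0$ in place of $\beta$. By (E),

$$P_I\le B^Y\hat P,\qquad P_I=\hat P\ \text{ if }Y=0 .$$

In this case $K\le R^2/v^2$, so (10) gives $K^2\omega\le v^2$. Consequently $\mathbb P(Y\ge1)\le1/4$ and $\mathbb P(Y\ge2)\le K^2\omega^2\le\omega/4$.

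**Step 3: closing the induction.** By (M) and (S), $\mathbb EP_I\le3p$. Markov's inequality gives $\mathbb P(P_I>12p)\le1/4$, so in both cases $\mathbb P(\hat P\le12p)\ge1/2$. The tail bound of Lemma 1 then forces $\mathbb EL\le1+\log(12p)$. Hence

$$\mathbb P(\hat P>12e^2p)\le\omega/4 .$$

In both cases $P_I\le B\hat P$ outside an event of probability $\omega/4$. Since $12e^2<100$, the first part of (11) follows.

Put $P^\circ=e^{\mathbb EL}$. Lemma 1 gives $\|\hat P-P^\circ\|_4\le C\sqrt v\,P^\circ$. In the second case we also have $|P_I-\hat P|\le B^Y\mathbf 1_{Y\ge1}\hat P$ and

$$\mathbb E\big[B^{4Y}\mathbf 1_{Y\ge1}\big]\le(1+B^4\omega)^K-1\le Cv^2 .$$

Thus $\|P_I-P^\circ\|_2\le C\sqrt v\,P^\circ$ in both cases. For small $v$ this implies $P^\circ\le2\,\mathbb EP_I$, and the second part of (11) follows.

**Step 4: averaging over time.** Let $I_t=[t,t+w)\cap[0,T)$ and

$$\hat r=\frac1{wT}\int_{-w}^TP_{I_t}\,dt .$$

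A spike in $[0,T)$ lies in $I_t$ for a set of $t$ of measure $w$. It lies in $I_t^+$ for a set of measure at most $w+\ell$. By (M),

$$r_i\le\hat r\le\Big(1+\frac\ell w\Big)r_i+2\varepsilon\Big(\frac1w+\frac1T\Big). \tag{13}$$

Minkowski's inequality and (11) give $(\operatorname{Var}\hat r)^{1/2}\le C\sqrt v\,\mathbb E\hat r$. By (13),

$$\|\hat r-r_i\|_2\le\frac\ell w\|\hat r\|_2+2\varepsilon\Big(\frac1w+\frac1T\Big).$$

Adding these bounds, and estimating $\mathbb E\hat r$ by (13), proves (3). If (M) holds with $I$ in place of $I^+$, then (13) holds without $\ell/w$. ∎

### 5.4 A network that attains the bounds

*Proof of the Proposition.* Neurons fire only at integer times, and $D=\ell=w=1$. Let $K=\lceil p^{-4}\rceil$. Let $s_i=1$ with probability $\chi\in\{1/2,1\}$, and $s_i=0$ otherwise.

Neurons with $s_i=0$ are silent. Those with $s_i=1$ fire at time $0$ with probability $p$. At later times they fire with probability $\gamma$ if at most $k$ inputs fired one step earlier, and otherwise do not fire.

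Choose $k$ minimal with $\mathbb P(\mathrm{Bin}(K,\chi p)\le k)\ge p$, and let $\gamma$ be $p$ divided by this probability. By induction, the firing probability given $s_i=1$ equals $p$ at all times.

The Berry–Esseen and local limit theorems for the binomial law have errors $O((Kp)^{-1/2})=o(p)$ on the standardized scale. As $p\to0$, they give $\gamma\to1$ and

$$d:=\mathbb P(\mathrm{Bin}(K-1,\chi p)=k)\sim p\sqrt{\frac{2\log(1/p)}{K\chi p}} .$$

Silencing an input with $s_j=1$ raises the mean firing probability by $\gamma pd$.

For $\chi=1$, the left side of (1) is $K\gamma^2d^2\sim2p\log(1/p)$, with $B=M=1$ and $P=p$. So the constant is sharp.

For $\chi=1/2$, $s_i=1$ and integer $T\ge2$, projection onto the independent variables $s_1,\dots,s_K$ of the inputs gives

$$\operatorname{Var}(r_i\mid s_i)\ge(1-1/T)^2\,K(\gamma pd)^2/4\ge c\,p^3\log(1/p),\qquad\bar r_i=p .$$

Theorem 2 applies with $F_I=\nu(I\mid\cdot)+\varepsilon$, $\varepsilon=p^2$, $M=2$, $B=1$, $\beta=\infty$, and $2p$ in place of $p$. It gives the matching upper bound. ∎

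### 5.5 Memory of the integrate-and-fire neuron

From now on (4) holds and $K$ is large. A LIF neuron can retain the phase of old spikes for a long time. Condition (M) is designed to avoid this difficulty by comparing counts in two different intervals.

Set $\varepsilon=K^{-3}$ and $\ell=8\log K$. Take any $w\in[\ell,K]$, and let $M=2+w/t_{\rm ref}$. Then $\Lambda\le C\log K$. All presynaptic trains considered obey the refractory period.

**Lemma 2.** *Conditions (M) and (E) hold with $\log B\le CJ_E\sqrt{w\log K}$ and $\beta\le CJ_I\sqrt{w\log K}$.*

*Proof.* Call times $t_1<\dots<t_k$ *admissible* for a path $U$ if they are at least $t_{\rm ref}$ apart and

$$U(t_l)\ge V_{\rm th}\Big(1+\sum_{l'<l}e^{-(t_l-t_{l'})}\Big)\quad\text{for all }l .$$

Let $\mathcal N_I(U)$ be the greatest length of an admissible sequence in $I$. It is nondecreasing in $U$. We claim that

$$n(I)\le\mathcal N_I(U),\qquad\mathcal N_I(U-C_0e^{-\ell})\le n(I^+). \tag{14}$$

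The first inequality holds because the actual spikes in $I$ are admissible.

For the second, let $t_1,\dots,t_k\in I$ be admissible for $U-C_0e^{-\ell}$. Let $T_1<T_2<\cdots$ be the actual spikes from time $a-\ell$ on. Suppose that $T_{l'}\le t_{l'}$ for all $l'<l$, but $T_l>t_l$. At time $t_l$ the neuron is not refractory, and

$$U(t_l)-V(t_l)\le C_0e^{-\ell}+V_{\rm th}\sum_{l'<l}e^{-(t_l-t_{l'})}.$$

Thus $V(t_l)\ge V_{\rm th}$, a contradiction. Hence $T_l\le t_l$ for all $l$, which proves (14). If $a\le\ell$, there are no older spikes, and the shift $C_0e^{-\ell}$ is unnecessary.

Let $\tilde U$ be the free potential computed without the presynaptic spikes before $a-\ell$. On $I$,

$$|U-\tilde U|+C_0e^{-\ell}\le\delta:=CK^2e^{-\ell}=CK^{-6}.$$

If $a\le\ell$, then $\tilde U=U$ and we take $\delta=0$ instead. In both cases,

$$n(I)\le\mathcal N_I(\tilde U+\delta),\qquad\mathcal N_I(\tilde U-\delta)\le n(I^+).$$

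Define $F_I=\varepsilon+\mathbb E[\mathcal N_I(\tilde U+\delta)\mid s,x]$.

We need one estimate for a functional $\Psi\in[\varepsilon,M]$ of the Brownian path. Add a drift of $L^2$ norm $\eta>0$. The Cameron–Martin density has $L^q$ norm $e^{(q-1)\eta^2/2}$. By Hölder's inequality, $\mathbb E\Psi$ is multiplied by at most $e^{(q-1)\eta^2/2}(M/\varepsilon)^{1/q}$. Taking $q=1+\sqrt\Lambda/\eta$, and also reversing the drift, we obtain

$$|\text{change of }\log\mathbb E\Psi|\le2\eta\sqrt\Lambda. \tag{15}$$

For $a>\ell$, a shift of the potential by $2\delta$ on $I$ is produced by a drift on $[a-1,b)$ of norm at most $C\delta\sqrt w$. By (15), it changes $F_I$ by at most $CM\delta\sqrt{w\Lambda}\le\varepsilon$. This proves (M).

Silencing input $j$ amounts to a drift of norm at most $C|W_{ij}|\sqrt w$. So (15) gives the bound on $\beta$, and the bound on $B$ for excitatory inputs. For inhibitory inputs, $F_I(s,x)\le F_I(s,x^{-j})$ by monotonicity of $\mathcal N_I$. ∎

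### 5.6 Dominant inhibition enforces sparse firing

The delay prevents inhibition from stopping a volley once it has begun. The next proof shows that noise produces enough early spikes to recruit inhibition beforehand.

**Lemma 3.** *There are $c_1,c_2\in(0,1)$ such that, if $J_I\ge K^{-3/4}$, then for all $t\ge0$,*

$$\mathbb P\Big(\sup_{[t,t+1]}H>-c_1\sqrt{\log K}\Big)\le K^{-c_1},\qquad\mathbb E\big[n_i([t,t+1))\mid s_i\big]\le K^{-c_2}. \tag{16}$$

*If also $J_I\le(\log K)^{-2}$, the first probability is at most $K^{-3}$.*

*Proof.* When the drives are not conditioned on, the presynaptic trains are independent copies of the neuron's own train. Let $\psi\ge0$ be a function of a train, bounded by a constant $C$. Put $y=\mathbb E\psi(X_j)$ and

$$S=\sum_{j\text{ exc}}\psi(X_j)-g_0\sum_{j\text{ inh}}\psi(X_j).$$

By convexity, $\mathbb Ee^{u\psi}\le\exp(y(e^{uC}-1)/C)$ for all real $u$. Since $g_0(1-f)>f$, a small fixed $\lambda>0$ therefore gives

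$$\mathbb Ee^{\lambda S}\le e^{-cKy},\qquad\text{and hence}\qquad\mathbb P(S>-c'Ky)\le e^{-c'Ky}. \tag{17}$$

Since $J_I\ge g_0J_E$,

$$\sum_jW_{ij}\psi(X_j)\le\min\{J_ES,\ J_IS/g_0\}. \tag{18}$$

Apply this first to the synaptic current. At each time, $\mathcal I_+\le J_ES_+$ and $\mathbb Ee^{\lambda S_+}\le2$. On any interval of length at most $D+3$, Jensen's inequality and $J_E\le1/(3\log K)$ then give $\mathbb P(\int\mathcal I_+>h)\le2K^{-ch}$.

We have $\dot H=-H+\mathcal I$. So for each $u\ge0$ and $h>0$, with probability at least $1-2K^{-ch}$,

$$H(u')\le e^{-(u'-u)}H(u)+h\qquad\text{for all }u'\in[u,u+D+3]. \tag{19}$$

Put $A=\sqrt{(\log K)/40}$. By (19) with $h=1$, the first bound in (16) follows if there is a deterministic $u\ge0$ in $[t-D-2,t]$ such that

$$\mathbb P(H(u)>-A)\le K^{-1/20}. \tag{20}$$

If $t\le D+2$, take $u=0$. Otherwise let $t_0=t-D-1>1$, and suppose that (20) fails at $t_0$. We show that it then holds at $t$.

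The variable $G(t_0)$ is Gaussian with variance at least $0.4$, and it is independent of $H$. Hence

$$\mathbb P\big(U(t_0)\ge V_{\rm th}+C_0\big)\ge K^{-1/20}e^{-2A^2}=K^{-1/10}.$$

By (6), a neuron fires in $[t_0-1,t_0]$ with at least this probability. The same is true of each of its inputs.

Now take $\psi(X_j)=\int\kappa(t-u)\,dn_j(u)$. Since $\kappa$ is bounded below on $[D+1,D+2]$, we have $y\ge cK^{-1/10}$. By (17) and (18),

$$H(t)\le-cJ_IK^{9/10}\le-cK^{3/20}$$

except with probability $e^{-cK^{9/10}}$. So (20) holds at $t$, and the first bound in (16) is proved.

If $H\le-c_1\sqrt{\log K}$ on $[t,t+1]$, a spike requires $\sup G\ge c_1\sqrt{\log K}-C$. This has probability at most $K^{-c}$. The count in a unit interval is bounded, so the second bound follows.

Finally, let $J_I\le(\log K)^{-2}$, keep the last choice of $\psi$, and put $A_1=c_1\sqrt{\log K}$. We know that $\mathbb P(H(t)\le-A_1)\ge1/2$. There are two cases.

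- If $e^{-t}\log K\ge A_1/2$, then $H(t)\le-A_1/2+J_ES$. By (17), this is at most $-A_1/2+C$ except with probability $K^{-4}$.
- Otherwise, the inhibitory part of $H(t)$ has size at least $A_1/2$ with probability at least $1/2$. Thus $J_IKy\ge A_1/4$, and $Ky\ge(\log K)^2$. By (17) and (18), $H(t)\le-cA_1$ except with probability $K^{-4}$.

Applying (19) with a large constant $h$, and decreasing $c_1$, proves the last claim. ∎

### 5.7 Perfect balance in the LIF network

*Proof of Theorem 3.* The law of the presynaptic trains does not depend on $\theta$, because preferred orientations are uniform. Hence $\bar r_i=\bar r(s_i(\theta))$ for a single function $\bar r$. By (14) with $a=0$, the count in $[0,T)$ equals $\mathcal N_{[0,T)}(U)$. So $\bar r$ is nondecreasing.

Choose

$$w=\min\big\{K^{c_2/2},\ K^{1/4},\ (J_E^2\log K)^{-1}\big\}.$$

By (4), $w\ge\ell$. Lemma 2 gives (M) and (E) with $B$ bounded by a constant. Moreover, $\ell/w\le C(K^{-c}+(J_E\log K)^2)$.

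If $J_I\ge K^{-3/4}$, Lemma 3 gives (S) with $p=3K^{-c_2/2}$. Since $R\le\sqrt K$ and $\Lambda\le C\log K$, Theorem 2 applies and yields (5).

If $J_I<K^{-3/4}$, Lemma 2 gives $K\beta^2\le CK^{-1/4}\log K$. By (7), conditionally on $s_i$,

$$\operatorname{Var}P_I\le K(e^\beta-1)^2\,\mathbb EP_I^2 .$$

Hence $(\operatorname{Var}P_I)^{1/2}\le K^{-c}\,\mathbb EP_I$. Step 4 of Sect. 5.3 uses only such a bound and (M), so it again yields (5).

For the lower bound on $r_B$, take $I=[a,a+1)$ with $a\ge\ell$, and put $\bar n=\mathbb E\,n_i(I^+)$. With probability at least $1-K\bar n$, all inputs are silent in $I^+$. In that event $\tilde U(a)\ge G(a)-1$, so $F_I\ge c$. By (M),

$$\bar n+2\varepsilon\ge c\,(1-K\bar n),$$

and thus $\bar n\ge c'/K$. If $T\ge9\log K$, the interval $[0,T)$ contains at least $cT/\log K$ disjoint intervals of the form $I^+$. Summing over them completes the proof. ∎

### 5.8 Amplification of the input bias

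*Proof of Theorem 4.* Put $A_1=c_1\sqrt{\log K}$, $\Delta=(\log K)^{-1/4}$ and $L=\log(4C_0/\Delta)$. We first show that, for drives $s,s'$ in the input range with $s'\ge s+\Delta$,

$$\bar r(s)\le CLe^{-cA_1\Delta}\,\bar r(s')+CK^{-3}. \tag{21}$$

Fix $t\ge1$. By Lemma 3, $H\le-A_1$ on $[t,t+1]$ except with probability $K^{-3}$. Condition on such a path $H$. Write $U_s$ for the free potential at drive $s$, and define $z$ by

$$\mathbb P\Big(\sup_{[t,t+1)}U_s\ge V_{\rm th}\Bigm|H\Big)=\Phi(-z).$$

The Gaussian tail of $\sup G$ gives $z\ge cA_1$.

A drift of norm $d$ changes $G$ by at most $d$ at every time. Also, $U_{s'}-U_s>\Delta/2$ on $[t,t+1]$. Borell's inequality with $d=\Delta/4$ therefore gives

$$\mathbb P\Big(\sup_{[t,t+1)}U_{s'}>V_{\rm th}+\frac\Delta4\Bigm|H\Big)\ge\Phi(-z+d)\ge e^{zd-d^2/2}\,\Phi(-z).$$

By (6), the event on the left forces a spike in $[t-L,t+1)$ at drive $s'$. At drive $s$, the expected count in $[t,t+1)$ is at most $C\Phi(-z)$. Averaging over $H$,

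$$\mathbb E\big[n([t,t+1))\mid s\big]\le Ce^{-cA_1\Delta}\,\mathbb E\big[n([t-L,t+1))\mid s'\big]+CK^{-3}.$$

The expected count in $[0,1)$ is at most $CK^{-3}$, by (19) at $u=0$ and the tail of $\sup G$. Cover $[1,T)$ by unit intervals contained in it, with each point covered at most twice. Summing proves (21).

Let $s_+=s_B(1+m)$. The orientations with drive at least $s_+-\Delta$ have measure at least $c\sqrt\Delta$. The average of $\bar r(s_i(\theta))$ over all orientations is $r_B$, and $r_B\ge c/(K\log K)$. Averaging (21) over these orientations shows that, for every $s\le s_+-2\Delta$,

$$\frac{\bar r(s)}{r_B}\le CL\Delta^{-1/2}e^{-c(\log K)^{1/4}}+CK^{-2}\log K\le\sqrt\Delta .$$

At the orientations with drive above $s_+-2\Delta$, we have $|e^{2\mathrm i\theta}-e^{2\mathrm i\theta_i^*}|\le C\sqrt\Delta$. The selectivity vector of the mean curve $\bar r(s_i(\theta))$ is therefore within $C\sqrt\Delta$ of $e^{2\mathrm i\theta_i^*}$.

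Finally, $\mathrm{OSV}_i$ differs from that vector by at most

$$\frac2{\pi r_B}\int_0^\pi\big|r_i(\theta)-\bar r(s_i(\theta))\big|\,d\theta .$$

By Theorem 3, this has expectation at most $C(\log K)^{-2}$. Since $\sqrt\Delta=(\log K)^{-1/8}$, the theorem follows. ∎
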